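# Will the Drivers Obey? Incentive-Compatible Resets in Congested Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In congested bandits, the reward of a route decreases with the number of times it was used in the past $\Delta$ rounds. An optimal policy deliberately lets good routes rest. A routing platform can only recommend, so we ask how much of the optimal reward survives when every user must find it in her own interest to comply. Let $\sigma$ be the largest share of traffic on one arm in a selfish equilibrium. For arbitrary non-increasing congestion functions, we construct in polynomial time a schedule that is exactly incentive compatible, uses no payments, and loses $O(\sigma)$ per round. This rate is optimal. In contrast, the best congestion-dependent tolls can lose $1/e$ per round as $\sigma\to0$. The guarantee does not extend to general graphs: on planar networks, incentives can cost a constant even when every edge carries a vanishing share of the traffic.

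## 1 Introduction

Awasthi, Bhatia, Gollapudi and Kollias (2022) introduced congested bandits to model a navigation platform whose recommendations create traffic. One user arrives in each round and is sent to one of $K$ routes. Her reward depends on how many of the previous $\Delta$ users took the same route. The benchmark is the best sequence of routes, which can exploit resets: a route that is left alone for $\Delta$ rounds becomes empty.

Resets appear to conflict with the users' interests. To reset a good route, the platform must steer people away from it while it is becoming attractive. Awasthi et al. assume compliance and name user choice as a direction for future work. We ask whether their benchmark can be approached at all when users may ignore the advice.

Static routing theory suggests that this would take money. In nonatomic congestion games with known costs, marginal-cost tolls implement the optimum, while recommendations cannot improve on the selfish equilibrium. We find that a sliding window reverses these roles.

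The reason is an asymmetry between following a recommendation and deviating from it. Suppose each route receives its equilibrium traffic as one platoon and then rests. The members of a platoon of size $x$ see congestion $0,1,\dots,x-1$. A user who switches to another route almost always arrives while that route's entire platoon is still in the window, and sees its full equilibrium congestion.

**Our contributions.** We turn this observation into an exact and tight guarantee. Rewards lie in $[0,1]$, and $\sigma$ is the largest equilibrium share of one arm. For identical arms, $\sigma$ is about $1/K$.

- Every toll that depends on a route's current congestion drives users to a static split of the traffic. The worst-case loss of the best such toll tends to $1/e$ as $\sigma\to0$ (Theorem 1).
- Our main result is a polynomial-time algorithm, CONVOY, whose recommendations are exactly incentive compatible and lose $O(\sigma)$ per round (Theorem 2). The bound is uniform in $K$ and $\Delta$, and needs no smoothness, convexity or gap assumption. A loss of $\Omega(\sigma)$ is unavoidable (Theorem 3).
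- For routing on graphs, incentives can cost $1/12-o(1)$ per round on planar networks with vanishing edge shares (Theorem 4).

Throughout, the mean rewards are known and the system is in steady state. Our question concerns the policy that a learner should converge to.

**Related work.** Awasthi et al. (2022) obtain policy regret with leading term $\tilde O(\sqrt{K\Delta T})$, using a planner whose running time is exponential in $\Delta$. Malik et al. (2022, 2023) study non-monotone and weighted versions. These works impose no incentive constraints, and we know of no earlier incentive guarantee in this model.

Our solution concept is obedience (Aumann, 1974; Bergemann and Morris, 2016). Díaz et al. (2009) show that it cannot lower cost on nonatomic parallel links with known costs. Koessler et al. (2021) extend this to nonatomic games with a convex potential. Correlation can help in atomic games (Ashlagi et al., 2008).

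The closest question is that of Vasserman et al. (2015), whose mediator knows link costs that the users do not. For affine costs, its worst-case advantage over selfish routing vanishes as the number of links grows. Our mediator has no private information about costs, and it approaches the optimum as traffic spreads over more links. Dynamic routing recommendations have also been studied when road conditions are uncertain (Li et al., 2018; Meigs et al., 2020).

We use three existing ideas. The potential function is due to Rosenthal (1973). Keeping agents uncertain of their position in a sequence appears in Gallice and Monzón (2019) and Doval and Ely (2020). Hiding a rare bad recommendation among good ones comes from incentivized exploration (Kremer et al., 2014; Mansour et al., 2015).

## 2 Congested bandits with selfish users

There are $K\ge2$ arms and a window $\Delta$. We write $n=\Delta+1$. Let $a_t$ be the arm played in round $t$, and let $N_b(t)$ count the plays of arm $b$ in rounds $t-\Delta,\dots,t-1$. Playing $a$ at count $j$ gives mean reward $r_a(j)\in[0,1]$, where $r_a$ is non-increasing on $\{0,\dots,\Delta\}$. In the notation of Awasthi et al., $r_a(j)=f_{\rm cong}(a,j)\mu_a$. Some of our examples use zero rewards. Replacing $r$ by $(1+r)/2$ makes them positive and halves all gaps.

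**Protocol for recommendations.** A *schedule* is a stationary random sequence $(a_t)_{t\in\mathbb Z}$. Its law is public and its realization is secret. User $t$ observes only her recommendation $a_t$. By stationarity, knowing the time does not help her, and we abbreviate $N_b=N_b(t)$.

The reward of a schedule is $\rho=\mathbb E[r_{a_t}(N_{a_t})]$. The maximum $\rho^*$ over all schedules is the optimal average reward of Awasthi et al., since both equal the maximum mean of a cycle in the graph of histories.

**Definition 1 (Obedience).** A schedule is *obedient* if, for all arms $a,b$,
$$\mathbb E\big[(r_a(N_a)-r_b(N_b))\,\mathbb I[a_t=a]\big]\ge0 .$$

**Equilibrium loads.** Rank the pairs $(a,j)$ by decreasing value $r_a(j)$. Ties may be broken in any way that puts $(a,j)$ before $(a,j+1)$. Let $x_a$ be the number of pairs of arm $a$ among the first $n$, and let $\lambda_0$ be the value of the $n$-th pair. Then
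$$r_a(j)\ge\lambda_0\ \text{ for } j<x_a,\qquad r_a(j)\le\lambda_0\ \text{ for } j\ge x_a .$$
So $x$ is a pure Nash equilibrium of the one-shot game with $n$ players. Define
$$X=\max_a x_a,\qquad \sigma=\frac Xn,\qquad \Phi=\sum_a\sum_{j<x_a}r_a(j).$$
The quantity $\Phi$ is Rosenthal's potential at $x$. It bounds the reward of every schedule.

**Lemma 1.** For every real $\mu$,
$$\rho^*\le\frac\Phi n\le\mu+\frac1n\sum_{a,j}(r_a(j)-\mu)_+ .$$

### 2.1 What tolls can achieve

The *static schedule* with loads $c$, where $\sum_a c_a=n$, repeats a word containing $c_a$ copies of each arm $a$, starting from a uniformly random phase. A user sent to $a$ has count $c_a-1$ there and count $c_b$ on each other arm $b$. In particular, the static schedule with loads $x$ is obedient and earns at least $\lambda_0$. Let $\rho_{\rm stat}$ be the best reward of a static schedule.

A *congestion toll* is any family of real functions $\tau_a(j)$. Under tolls, each user sees the counts and maximizes $r_a(N_a)-\tau_a(N_a)$, breaking ties by a fixed order of the arms. This covers marginal-cost pricing and every index policy based on counts. It excludes prices that vary with the clock, which could dictate any sequence.

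**Theorem 1 (Tolls are static).** Under any congestion toll and any initial history, play is eventually $n$-periodic. The best toll has long-run reward $\rho_{\rm stat}$, not counting payments, and
$$\rho^*-\rho_{\rm stat}\le 1/e+\sigma .$$
There are instances with $\sigma\to0$ and $\rho^*-\rho_{\rm stat}\to1/e$.

The proof, in Appendix A, views user $t$ as revising the choice of user $t-n$. Tolled play is then best-response dynamics in a potential game, so it settles down.

## 3 Obedient recommendations

The constructions in this section assume $\sigma\le10^{-4}$. Set
$$s=100X,\qquad H=300s .$$
Let $y_a\le x_a$ count the pairs of arm $a$ among the first $\Delta-s$ ranked pairs. Let $\lambda\ge\lambda_0$ be the value of the last of these pairs. For each arm with $y_a>0$, define its *surplus* and its *density* by
$$S_a=\sum_{j<y_a}(r_a(j)-\lambda)\in[0,X],\qquad d_a=\frac{S_a}{y_a}\in[0,1].$$
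A platoon of $y_a$ users on an empty arm $a$ earns $\lambda+d_a$ per user. We write $S(\cdot)$ and $y(\cdot)$ for sums over a set of arms, and $S$ for the total surplus. Lemma 1 gives
$$\Phi/n\le\lambda+S/n. \tag{1}$$

### 3.1 Warm-up: Steep equilibria

Suppose that removing a little traffic raises the equilibrium level noticeably. Then almost all platoons earn well above $\lambda_0$. If we send them in a secret random order, a deviating user finds a draining route with probability $O(\sigma)$, and the margin absorbs this temptation.

**Proposition 1.** If $\sigma\le10^{-4}$ and $\lambda-\lambda_0\ge1000\sigma$, one can construct in polynomial time an obedient schedule with $\rho\ge\Phi/n-205\sigma$.

The proof is in Appendix B.2. In general there is no such margin. A constant fraction of the users may earn exactly the equilibrium level, and any chance of finding an uncongested route can make them deviate.

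### 3.2 CONVOY: The general algorithm

CONVOY repeats a random word of length $\Delta+s$. At position $p$ of this cyclic word, the window contains exactly the positions outside $[p,p+s)$. We call the positions in $[p,p+s)$ *hidden*. An arm is below its full load only when one of its copies is hidden, so a user is tempted only by arms that come shortly after her.

We therefore order the arms by roughly decreasing density. Users with large margins then come before the arms that might tempt them. Users with the smallest margins go into a final *tail*, which is shielded on both sides by a deliberately overloaded arm.

> **Algorithm 1: CONVOY**
>
> **Input:** rewards $r$ and equilibrium loads $x$.
>
> **Easy cases.** If $\sigma>10^{-4}$, return the static schedule with loads $x$. Otherwise, if $\lambda-\lambda_0\ge1000\sigma$, return the schedule of Proposition 1. Otherwise, if $S<8H$, return the static schedule with loads $x$.
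>
> **Partition the arms with $y_a>0$.**
> 1. Sort them by increasing density. Let $A$ be the shortest prefix with $S(A)\ge4H$, and let $\delta$ be its largest density. Put $A^-=\{a\in A:d_a\le\delta/8\}$ and $A^+=A\setminus A^-$.
> 2. Divide the arms outside $A$ into the classes $d_a\in(2^{-l-1},2^{-l}]$, $l\ge0$. A class with total load $y(\cdot)\ge H$ is a *main zone*. Let $E$ be the union of the other classes.
> 3. If $S(A^-)\ge2H$, the tail is $\mathcal T=A\cup E$. Otherwise the tail is $\mathcal T=A^-$, and $A^+\cup E$ is an *extra zone*.
>
> **Build the word.**
>
> 4. Independently sample a word for each zone and for the tail, as described below.
> 5. Independently choose a *buffer arm* $w$ from the main zones, with probability proportional to $S_w$.
> 6. From a uniformly random phase, repeat
> $$[\text{main zones by decreasing density}]\ [\text{extra zone, if any}]\ w^s\ [\text{tail}]\ w^s .$$

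**Zone words.** A zone word contains $y_a$ copies of each of its arms. We cover the zone by overlapping intervals of length exactly $s$ and assign the arms to these intervals in random order. Each arm's copies are then scattered over its whole interval. Scattering matters: a short contiguous platoon would leave its route empty for many rounds, and $r_a(0)$ may be far above the platoon's average reward. Appendix B.3 gives the exact construction.

**Tail word.** The tail word has length $y(\mathcal T)$. It is a uniformly random arrangement of $z_a$ copies of each tail arm $a$. The loads $z$ form an equilibrium for the expected rewards in such an arrangement, and are computed in Appendix B.4.

### 3.3 Analysis of CONVOY

**Theorem 2 (Obedience costs $O(\sigma)$).** For all $K$, $\Delta$ and non-increasing rewards in $[0,1]$, CONVOY runs in polynomial time and returns an obedient schedule with
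$$\rho\ \ge\ \Phi/n-C\sigma\ \ge\ \rho^*-C\sigma,$$
where $C$ is an absolute constant.

The proof gives $C=3\cdot10^5$, which we have not optimized. The theorem also identifies the optimum: up to $O(\sigma)$, it is the potential per user of the selfish equilibrium. The full proof is in Appendix B and has three parts.

**Zone users.** A user sent to a main-zone arm $a\ne w$ expects $\lambda+d_a$. We show that every deviation gives her at most $\lambda+d_a/2$.

**Tail users.** From inside the tail, every zone arm is fully loaded. Deviations within the tail are unprofitable by the choice of $z$.

**Buffer users.** These users may do badly, but they do not know that their arm is the buffer. An arm serves as the buffer with probability proportional to its surplus, and that surplus pays for the risk.

The rate in Theorem 2 cannot be improved.

**Theorem 3 (Lower bound).** Let $6\le X\le\Delta$ and $K\ge n/X$. There is an instance with $\sigma=X/n$ in which every obedient schedule has $\rho\le\rho^*-\sigma/8$.

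### 3.4 Routing on graphs

In the graph model of Awasthi et al., the platform recommends a source–sink path. Each edge has its own count and reward function, and a user receives the sum along her path. Obedience now compares the recommended path with every other path.

**Theorem 4 (Small shares do not suffice on graphs).** Let $K\ge2$, $k\ge1$ and $\Delta=2k(K-1)$. There is a planar network with an equilibrium in which each edge carries at most a $1/(K-1)$ share of the traffic, such that $\rho^*\ge7/4$ while every obedient schedule has
$$\rho\le\frac53+\frac4{3(K-1)} .$$

Here a recommendation leaks information. If a user expects an empty entrance road, she also expects the side roads behind it to be empty. Theorems 3 and 4 are proved in Appendix C.

## 4 A worked example

For identical arms, the effect appears with small constants. Let $r_a=r$ and $\Delta=(K-1)k$. Send platoons of size $k$ to the arms in a public round-robin order, hiding only the phase.

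Given her recommendation, a user's count is uniform on $\{0,\dots,k-1\}$. The count of the next arm is uniform on $\{1,\dots,k\}$, and every other arm has count $k$. So this schedule is obedient for every non-increasing $r$. It earns $\frac1k\sum_{j<k}r(j)$, which is at least $(1-1/K)\rho^*$ by Lemma 1.

Now take $r(j)=1/(j+1)$. This is the reciprocal congestion in the simulations of Awasthi et al., with the current user included in the count. Every static schedule earns at most $K/n$. The recommendations therefore beat every congestion toll by a factor of at least
$$\Big(1-\frac1K\Big)\sum_{i=1}^k\frac1i .$$
For $K=10$ and $k=100$, they earn at least 90% of the optimum and more than $4.6$ times the reward of the best toll.

## 5 Discussion

On parallel routes, the optimal reward of a congested bandit can be made self-enforcing, up to a constant multiple of one route's share of the traffic. The platform needs no payments and no superior knowledge of the roads. It does need the current counts to be private: users who observe them behave as in Theorem 1 with zero tolls.

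Two questions remain. The network in Theorem 4 contains the Braess graph, and we do not know whether Theorem 2 extends to series-parallel networks. We also leave open how to keep exact obedience while the platform is still learning the rewards.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

In any $n$ consecutive rounds, the $i$-th play of an arm has count at least $i-1$. By stationarity, for every integer $k\ge0$,
$$\Pr(a_t=a,\ N_a<k)\le k/n. \tag{2}$$
The function $(r_a(j)-\lambda_0)_+$ is a nonnegative combination of the indicators $\mathbb I[j<k]$ with $1\le k\le n$. Hence
$$\rho\le\lambda_0+\frac1n\sum_{a,j}(r_a(j)-\lambda_0)_+=\frac\Phi n .$$
For the second inequality, bound each of the $n$ terms of $\Phi$ by $\mu+(r_a(j)-\mu)_+$. ∎

### A.2 Proof of Theorem 1

**Convergence.** Put $\iota_a=r_a-\tau_a$. By adding small arm-dependent constants, we may assume that different arms never tie, without changing any choice. Let $c(t)$ be the vector of counts in rounds $t-\Delta,\dots,t$, and let $\Psi(c)=\sum_a\sum_{j<c_a}\iota_a(j)$.

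Write $a=a_t$ and $b=a_{t-n}$. The vectors $c(t)$ and $c(t-1)$ are obtained from $N(t)$ by adding one play of $a$ and of $b$, respectively. Therefore
$$\Psi(c(t))-\Psi(c(t-1))=\iota_a(N_a(t))-\iota_b(N_b(t)),$$
which is positive unless $a=b$. Since $\Psi$ takes finitely many values, eventually $a_t=a_{t-n}$.

Conversely, given loads $c$, choose tolls with $\iota_a(j)=\mathbb I[j<c_a]$. If the limiting loads differed from $c$, a user of an arm above its target would prefer an arm below its target. So the best toll earns exactly $\rho_{\rm stat}$.

**Upper bound on the gap.** For $u\in(0,1]$, let $m(u)$ count the pairs of value at least $u$ among the first $n$. Give each arm its number of such pairs, and put all remaining traffic on one arm. This shows $\rho_{\rm stat}\ge u(m(u)-X)/n$. The standard equal-revenue calculation now gives
$$\rho^*\le\int_0^1\frac{m(u)}n\,du\le\sigma+\int_0^1\min\Big\{1,\frac{\rho_{\rm stat}}u\Big\}du=\sigma+\rho_{\rm stat}+\rho_{\rm stat}\ln\frac1{\rho_{\rm stat}} .$$
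The last term is at most $1/e$.

**Tightness.** In the setting of Section 4, take $r(j)=\min\{1,m/(j+1)\}$. Let $K,k\to\infty$ with $m/k\to1/e$. The balanced equilibrium has $\sigma\le1/(K-1)$. Static schedules earn at most $Km/n\to1/e$, while the reward of the round-robin schedule tends to $2/e$. ∎

## B Proofs for CONVOY

### B.1 Random orders

**Lemma 2.** Take blocks of sizes at most $X$ and total size $W$, together with one additional marked block, in uniformly random order. For $0<v<W$, the probability that the blocks before the marked one have total size less than $v$ is at most $(v+X)/(W-v)$.

*Proof.* Order the blocks by independent rate-one exponential clocks. Let $Z(u)$ be the total size of the unmarked blocks whose clocks have rung by time $u$. Let $\tau$ be the first time that $Z\ge v$.

The process $Z(u)-\int_0^u(W-Z(u'))\,du'$ is a martingale. Optional stopping gives $(W-v)\,\mathbb E\tau\le\mathbb EZ(\tau)\le v+X$. The marked clock rings before $\tau$ with probability $\mathbb E[1-e^{-\tau}]\le\mathbb E\tau$. ∎

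### B.2 Proof of Proposition 1

Put $g=\lambda-\lambda_0$ and $\theta=\lambda_0+g/4$. Call an arm *strong* if $x_a>0$ and $y_a\ge x_a/2$, and *weak* otherwise. A strong arm has
$$V_a:=\frac1{x_a}\sum_{j<x_a}r_a(j)\ge\lambda_0+\frac g2 .$$
The weak arms have total $x$-load at most $2\sum_a(x_a-y_a)=2(s+1)\le202X$. So the strong arms have total $x$-load $W\ge n-202X$.

**Construction.** Reserve $z_a=|\{j:r_a(j)\ge\theta\}|\le x_a$ residues modulo $n$ for each weak arm $a$, and play $a$ in those rounds. Let $n'$ be the number of unreserved residues.

In the unreserved rounds, read successive letters of a cyclic word of length $\Pi=n'-1+X$. The word has a block of $x_a$ copies of each strong arm, in uniformly random order. The block of one strong arm $w$, chosen with probability $x_w/W$, is lengthened by $J=\Pi-W\in[0,203X]$ letters.

Choose the current residue and the phase of the word independently and uniformly. One round permutes the set of (residue, phase) pairs, so the schedule is stationary.

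**Following earns at least $\theta$.** A user of a weak arm $a$ has count $z_a-1$, so she earns at least $\theta$.

A user at position $p$ of the word has all its positions outside $[p,p+X)$ in her window. Thus the block of a strong arm $a\ne w$ earns $x_aV_a$. Conditional on being recommended, a strong arm $a$ earns at least
$$\frac{(1-x_a/W)\,x_aV_a}{x_a+Jx_a/W}=V_a\,\frac{W-x_a}{W+J}\ge V_a-250\sigma\ge\theta .$$

**Deviating earns at most $\theta$.** Switching to a weak arm $b$ earns $r_b(z_b)<\theta$. Switching to a strong arm $b$ earns at most $\lambda_0$, unless one of its first $x_b$ letters is outside the window.

For a user in a reserved round, the phase is uniform, so this event has probability at most $2X/\Pi\le3\sigma$.

For a user of a strong arm $a$, the event requires that fewer than $X$ letters lie between the end of block $a$ and the start of block $b$. Given $w$ and her recommendation, the cyclic order is still uniform, and lengthening $w$ only increases distances. Lemma 2 bounds the probability by $2X/(W-3X)\le3\sigma$.

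In both cases the deviation earns at most $\lambda_0+3\sigma\le\theta$.

**Reward.** One pass through the word earns at least $\Phi-203X$ and takes $n\Pi/n'$ rounds on average. Since $n'/\Pi\ge1-2\sigma$, we get $\rho\ge\Phi/n-205\sigma$. ∎

### B.3 Zone words

Consider a zone with total load $P\ge H=300s$, on positions $0,\dots,P-1$.

**Intervals.** Let $q=\lceil3(P-s)/(2s)\rceil$. For $0\le k\le q$, set
$$\ell_k=\lfloor k(P-s)/q\rfloor,\qquad I_k=[\ell_k,\ell_k+s).$$
Since $s\ge100$, consecutive left endpoints differ by between $0.65s$ and $0.68s$. The overlaps $O_k=I_{k-1}\cap I_k$ therefore have sizes between $0.32s$ and $0.35s$, and are separated from one another.

**Groups.** Provisionally lay out blocks of lengths $y_a$ in uniformly random order. Put $B_0=0$ and $B_{q+1}=P$. For $1\le k\le q$, let $B_k$ be the first block boundary at or after $\ell_k+0.15s$. Blocks have size at most $0.01s$, so $B_k-\ell_k\in[0.15s,0.16s]$.

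*Group $k$* consists of the arms whose blocks lie in $[B_k,B_{k+1})\subseteq I_k$. Its total load $m_k$ lies in $[0.64s,s]$.

**Positions.** Group $k-1$ provisionally owns a fraction $\alpha=(B_k-\ell_k)/|O_k|\in[1/3,2/3]$ of the overlap $O_k$. Redistribute this overlap evenly: give its $i$-th point to group $k-1$ if $\lfloor i\alpha\rfloor>\lfloor(i-1)\alpha\rfloor$, and to group $k$ otherwise. Each group keeps its number of points, and any three consecutive points of $O_k$ include both owners.

Group $k$ now owns a set $Q_k\subseteq I_k$ of size $m_k$, which meets every three consecutive points of $I_k$. Arrange the group's letters uniformly at random on $Q_k$, independently across groups. This is the zone word.

For the rest of Appendix B, fix the buffer arm $w$. For $a\ne w$, write $\mathbb E_a$ and $\Pr_a$ for conditioning on $w$ and on the recommendation $a$. The number of copies of $a$ is deterministic. So under $\Pr_a$, the zone and tail words keep their laws, and the current position $p$ is a uniformly chosen copy of $a$.

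**Lemma 3.** Let $a,b$ be distinct zone arms, both different from $w$, and let $P$ be the length of the zone of $b$.

1. $\mathbb E_a[r_a(N_a)]=\lambda+d_a$.
2. If $b$ lies in the zone of $a$ or in the zone immediately after it, then $\mathbb E_a[r_b(N_b)]\le\lambda+\frac{H}{4P}\,d_b$.
3. Otherwise $N_b=y_b$, and so $r_b(N_b)\le\lambda$.

*Proof.* All copies of $a$ lie within $s$ consecutive positions. At each copy, the earlier copies are in the window and the later ones are hidden. Their counts are therefore $0,\dots,y_a-1$, which proves part 1. Part 3 holds because every zone and each buffer has length at least $s$.

For part 2, first condition on the provisional orders. Let $I$ and $I'$ be the intervals of the groups of $a$ and $b$. Call the two arms *near* if $[p,p+s)$ meets $I'$ for some $p\in I$. If they are not near, then $N_b=y_b$.

Near arms in the same zone have provisional blocks separated by less than $3s$ letters. Close the order into a cycle and apply Lemma 2 in both directions from $a$. The probability of being near is at most
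$$\frac{2(3s+X)}{P-2X-3s}\le\frac{7s}P .$$
If $b$ is in the next zone, being near requires less than $2s$ letters before its provisional block. Lemma 2 again gives a bound of $7s/P$.

Now fix orders for which the arms are near. Let $Q'$ be the set of positions of the group of $b$, and put $m=|Q'|$. The position $p$ is uniform on a set of size at least $0.64s$.

When $[p,p+s)$ meets $I'$, the part of $I'$ in the window is a prefix or a suffix, of some length $u<s$. Each value of $u$ arises from at most two positions $p$. This part contains at least $\lfloor u/3\rfloor$ points of $Q'$ and does not contain $p$.

Given $p$, the copies of $b$ form a uniform $y_b$-subset of $Q'\setminus\{p\}$. Replacing this by a uniform $y_b$-subset of $Q'$ can only make $N_b$ stochastically smaller.

Fix $i<y_b$, and let $T$ be the $(i+1)$-th smallest element of a uniform $y_b$-subset of $\{1,\dots,m\}$. Then $\mathbb ET=(i+1)(m+1)/(y_b+1)$. Given the orders, the probability that $N_b\le i$ is at most
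$$\frac2{0.64s}\sum_{u\ge0}\Pr\big(T>\lfloor u/3\rfloor\big)=\frac{6\,\mathbb ET}{0.64s}\le\frac{10(i+1)}{y_b}.$$
Averaging over the orders gives
$$\Pr_a(N_b\le i)\le\frac{70s}P\cdot\frac{i+1}{y_b}\le\frac H{4P}\cdot\frac{i+1}{y_b}.$$
Finally, write $(r_b(j)-\lambda)_+=\sum_{i<y_b}c_i\,\mathbb I[j\le i]$, where $c_i\ge0$ and $\sum_ic_i(i+1)=S_b$. Taking expectations proves part 2. ∎

### B.4 The tail word

Put $M=y(\mathcal T)$. If the tail is empty, set $\nu=\lambda$ and skip this step.

**Lemma 4.** One can compute loads $(z_a)_{a\in\mathcal T}$ with sum $M$, and a number $\nu$, such that:

1. a tail user expects at least $\nu$ from following, and at most $\nu$ from switching to another tail arm;
2. $r_b(z_b)\le\nu$ for every $b\in\mathcal T$;
3. $\lambda\le\nu\le\lambda+S(\mathcal T)/M$.

*Proof.* Whatever her recommendation, a tail user's position $i$ in the tail is uniform on $\{0,\dots,M-1\}$. Her window contains $\max\{i,M-s\}$ of the other $M-1$ tail letters, chosen uniformly.

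For $0\le z\le M-1$, let $\xi_z$ be the number of marked letters in such a sample when $z$ of the $M-1$ letters are marked. Define $R_b(z)=\mathbb E[r_b(\xi_z)]$. This function is non-increasing, and $R_b(z)\ge r_b(z)$. With loads $z$, a user sent to $a$ expects exactly $R_a(z_a-1)$ from following and $R_b(z_b)$ from switching to another tail arm $b$.

Choose the $M$ largest values $R_b(j)$ with $b\in\mathcal T$, taking an initial segment from each arm. Let $z_b$ be the number chosen from arm $b$, and let $\nu$ be the smallest chosen value. Part 1 follows.

For part 2, if $z_b<M$ then $r_b(z_b)\le R_b(z_b)\le\nu$. If $z_b=M$ then $r_b(M)\le R_b(M-1)=\nu$.

For part 3, the $M$ values $R_b(j)$ with $j<y_b$ are all at least $\lambda$, so $\nu\ge\lambda$. In the other direction, the $i$-th copy of an arm in the tail has count at least $i-1$. The total reward of the tail is therefore at most $\lambda M+S(\mathcal T)$. By part 1, its expectation is at least $\nu M$. ∎

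### B.5 Proof of Theorem 2

**Easy cases.** The static schedule with loads $x$ is obedient. If $\sigma>10^{-4}$, the reward bound is trivial. The steep case is Proposition 1. In the third case, (1) gives
$$\rho\ge\lambda_0\ge\lambda-1000\sigma\ge\frac\Phi n-\frac{8H}n-1000\sigma=\frac\Phi n-241000\,\sigma .$$

**The partition.** Now assume $S\ge8H$. By minimality of $A$, we have $S(A)\le4H+X\le5H$. Also $\delta>0$, and all arms outside $A$ have density at least $\delta$. The classes in $E$ have load less than $H$, so
$$S(E)\le\sum_{l\ge0}2^{-l}H=2H .$$
Hence $S(\mathcal T)\le7H$, and the main zones have total surplus $S_{\rm main}\ge H$. Consider the two cases of step 3.

- If $S(A^-)\ge2H$, then $M\ge y(A^-)\ge16H/\delta$. Lemma 4 gives $\nu\le\lambda+\delta/2$.
- Otherwise all tail densities are at most $\delta/8$, so $\nu\le\lambda+\delta/8$. Moreover $S(A^+)\ge2H$, so the extra zone has length $P\ge2H/\delta\ge H$. Its word is therefore well defined, and $H/(4P)\le\delta/8$. Each of its arms has density greater than $\delta/8$.

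**Deviations that earn at most $\lambda$.** An arm with $y_b=0$ has $r_b(0)\le\lambda$. The buffer arm has at least $2s$ copies, of which at most $s$ are hidden. Its count is always at least $s\ge y_w$, so it also pays at most $\lambda$.

**Tail users.** Their hidden positions lie in the tail and the following buffer. Every zone arm $b\ne w$ thus has count $y_b$ and pays at most $\lambda\le\nu$. Together with Lemma 4, this proves obedience for every tail arm.

**Extra-zone users.** The first buffer ensures that no tail letter is hidden from a user in a zone. So switching to a tail arm $b$ pays $r_b(z_b)\le\nu$. By Lemma 3 and the bounds above, every deviation from an extra-zone arm $a$ earns at most $\lambda+\delta/8$. Following earns $\lambda+d_a$, which is larger.

**Main-zone users.** Let $a\ne w$ lie in a main zone. An arm $b$ in the same or the next main zone has $d_b\le2d_a$. By Lemma 3, switching to it earns at most $\lambda+d_b/4\le\lambda+d_a/2$. Every other deviation earns at most $\lambda+\delta/2\le\lambda+d_a/2$. Hence, for all $b\ne a$,
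$$\mathbb E_a[r_a(N_a)-r_b(N_b)]\ge d_a/2 .$$

We now average over $w$. Put $\pi_a=\Pr(w=a)=S_a/S_{\rm main}$. When $w\ne a$, arm $a$ is recommended $y_a$ times per period. When $w=a$, it is recommended at most $2s+X$ times, and each recommendation loses at most $1$ against $b$. Therefore
$$\begin{aligned}
(\Delta+s)\,\mathbb E\big[(r_a(N_a)-r_b(N_b))\,\mathbb I[a_t=a]\big]
&\ge(1-\pi_a)\frac{S_a}2-\pi_a(2s+X)\\
&=\pi_a\Big(\frac{S_{\rm main}-S_a}2-2s-X\Big).
\end{aligned}$$
This is nonnegative because $S_{\rm main}\ge300s$ and $S_a\le X$. The schedule is obedient.

**Reward.** In each period, a zone arm $a\ne w$ earns $\lambda y_a+S_a$, and the tail earns at least $\lambda M$ in expectation. The omitted term $\lambda y_w+S_w$ is at most $X$. So
$$(\Delta+s)\rho\ge\lambda(\Delta-s)+S-S(\mathcal T)-X .$$
Using $\rho,\lambda\le1$ and (1), we get
$$n\rho\ge\lambda n+S-7H-X-2s\ge\Phi-3\cdot10^5X .$$

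**Running time.** The algorithm sorts $O(Kn)$ numbers, evaluates $O(Kn)$ averages of hypergeometric expectations, and samples random permutations, a buffer arm and a phase. All of this takes polynomial time. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 3

Let $r_1(j)=(1-j/X)_+$, and let all other arms pay $0$. Every equilibrium has $x_1\ge X$. Since $K\ge n/X$, some equilibrium has maximum load exactly $X$.

Repeating $X$ plays of arm 1 followed by $\Delta$ other plays shows that
$$\rho^*\ge\frac{X+1}{2(\Delta+X)}\ge\frac{X+1}{4n}.$$

In an obedient schedule, $N_1(t)\ge X$ almost surely whenever $a_t\ne1$. Let $c_t$ count the plays of arm 1 in rounds $t-\Delta,\dots,t$. Then $c_t\ge X$ if $a_t\ne1$, and $c_t\ge c_{t-1}$ if $a_t=1$. Look back to the last play of another arm; if there is none in these $n$ rounds, then $c_t=n$. In all cases $c_t\ge X$.

Arm 1 is therefore only played at counts of at least $X-1$. By (2), the reward is at most $\frac1X\cdot\frac Xn=\frac1n$. The loss is at least $(X-3)/(4n)\ge\sigma/8$. ∎

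### C.2 Proof of Theorem 4

Join the source to the sink by $K$ parallel copies of the following gadget, whose internal vertices are $u,v,v'$. The resulting network is planar.

| Edge | Reward at count $j$ |
|---|---|
| $e_0$: source $\to u$ | $\mathbb I[j<k]$ |
| $e_1$: $u\to v$ | $\mathbb I[j<k]$ |
| $e_2$: $v'\to$ sink | $\mathbb I[j<k]$ |
| $v\to$ sink and $u\to v'$ | $1/4$ |
| $v\to v'$ | $0$ |

Each gadget has three paths. The *upper* path uses $e_0$, $e_1$ and an edge of reward $1/4$. The *lower* path uses $e_0$, $e_2$ and an edge of reward $1/4$. The *zigzag* uses $e_0$, $e_1$ and $e_2$. (To obtain positive rewards, first pad the two edges of reward $1/4$ with zero-reward edges so that all paths have equal length, and then rescale.)

**Small shares.** Put $k$ upper and $k$ lower users in each gadget. Then, $2k-1$ times, replace an upper and a lower user of the same gadget by one zigzag user. This leaves $n$ users.

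Every copy of $e_1$ and $e_2$ now has load exactly $k$ and pays $1$ to its users. Every copy of $e_0$ has load at least $k$. So a deviating user earns nothing on any congestible edge that she newly enters, and the profile is an equilibrium. All edge loads are at most $2k\le n/(K-1)$.

**The optimum.** Visit the gadgets in round-robin order, sending $k$ upper and $k$ lower users on each visit. Each gadget rests for exactly $\Delta$ rounds. A visit earns $3k+k/2$ in $2k$ rounds, so $\rho^*\ge7/4$.

**Obedient schedules.** A user sent on an upper path can switch to the zigzag of the same gadget. Obedience forces $\Pr(N_{e_2}<k\mid\text{this recommendation})\le1/4$. Since $N_{e_2}\le N_{e_0}$, her expected reward on $e_0$ is at most $1/4$. The same holds for a lower path, using $e_1$.

Let $\zeta$ be the probability of a zigzag recommendation, and let $\rho_i$ be the total reward per round from the copies of $e_i$. We have shown that $\rho_0\le\frac14+\frac34\zeta$. Inequality (2) also holds for edges, so each $\rho_i$ is at most
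$$\beta:=\frac{Kk}n\le\frac K{2(K-1)} .$$
Combine the two bounds on $\rho_0$ with weights $1/3$ and $2/3$:
$$\rho\le\frac{1-\zeta}4+2\beta+\frac13\Big(\frac14+\frac34\zeta\Big)+\frac23\beta=\frac13+\frac83\beta\le\frac53+\frac4{3(K-1)} .$$
∎
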